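\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}

\newcommand{\prob}[1]{\mathbb{P}\left( #1 \right)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\Abs}[1]{\left\vert #1 \right\vert}
\newcommand{\norm}[1]{\Vert #1\Vert_L}
\newcommand{\supn}[1]{\Vert #1\Vert_\infty}
\newcommand{\I}{\mathcal{I}}
\newcommand{\BM}{\mathbb{B}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\begin{document}

\title{The Kolmogorov--Erd\H{o}s--Feller Test for L-Weakly Dependent Variables with Finite Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
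Let $S_n$ be the partial sums of a strictly stationary, centered, L-weakly dependent sequence with finite variance, summable dependence coefficients and asymptotic variance $\sigma^2>0$. With no further assumption, we give an exact description of the rates in the Strong Law of Large Numbers: for each positive nondecreasing $\phi$, the probability that $S_n>\sqrt{\pi/2}\,\E|S_n|\,\phi(n)$ infinitely often is $0$ or $1$ according as $\sum_n n^{-1}\phi(n)e^{-\phi(n)^2/2}$ converges or diverges. This refines the law of the iterated logarithm, and it covers associated sequences under the conditions of Newman's Central Limit Theorem. When some moment of order larger than two is finite, the normalization may be replaced by $\sigma\sqrt n$ provided that the tail sums of the coefficients are $O(1/\log\log n)$. We show that this condition on the coefficients cannot be weakened.
\end{abstract}

\section{Introduction}
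For independent and identically distributed variables, the speed of convergence in the Strong Law of Large Numbers is described by the integral test of Kolmogorov, Erd\H{o}s~\cite{Erd42} and Feller~\cite{Fel46}. For a suitable normalization $b_n\sim\sigma\sqrt n$ and every positive nondecreasing $\phi$,
\begin{equation}\label{eq:test}
\prob{S_n>b_n\phi(n)\ \mbox{i.o.}}=
\begin{cases}0&\mbox{if }\I(\phi)<\infty,\\ 1&\mbox{if }\I(\phi)=\infty,\end{cases}
\qquad \I(\phi)=\sum_{n}\frac{\phi(n)}{n}e^{-\phi(n)^2/2}.
\end{equation}
Feller found that finite variance is enough if $b_n$ is built from truncated variances, and that $b_n=\sigma\sqrt n$ is allowed if $\E(X_1^2;|X_1|>t)=O(1/\log\log t)$. Complete proofs were given by Bai~\cite{Bai89} and Einmahl~\cite{Ein89}; see also Dierickx and Einmahl~\cite{DE16}.

This paper deals with the L-weakly dependent sequences of Arab and Oliveira~\cite{AO17}. The class is defined by a covariance inequality for Lipschitz functions, following Doukhan and Louhichi~\cite{DL99} and Bulinski and Suquet~\cite{BulSuq01}. It contains the stationary positively associated, negatively associated and Gaussian sequences with absolutely summable covariances. The strong law in \cite{AO17} states that $S_n/n\to0$ with rate $(\log n)^{3/2}n^{-1/2+\delta}$, for any $\delta>0$, assuming an exponential moment and geometrically decreasing coefficients.

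Sharper results are available in several settings. Laws of the iterated logarithm were proved by Bulinski~\cite{Bul95} and Li and Wang~\cite{LW08} for positively dependent variables with a rate of decay of the covariances, and by Shao and Su~\cite{SS99} for negatively associated variables with finite variance. Strong approximations by Brownian motion were obtained under association by Yu~\cite{Yu96} and Shashkin~\cite{Sha07}. Bulinski and Shashkin~\cite{BS06} proved one under a Lipschitz covariance inequality, with error $O(n^{1/2-\delta})$, assuming a moment of order larger than two and exponential decay. An approximation this accurate transfers (\ref{eq:test}) from Brownian motion to $S_n$. That route, however, cannot reach Feller's generality. The transfer needs an error $O(\sqrt{n/\log\log n})$, and for independent, identically distributed variables such an error already forces $\E X_1^2\log\log(3+|X_1|)<\infty$. On the other hand, an error $o(\sqrt{n\log\log n})$ does not distinguish between boundaries with $\phi(n)\sim\sqrt{2\log\log n}$.

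We prove that (\ref{eq:test}) holds, with $b_n=\sqrt{\pi/2}\,\E|S_n|$, for every strictly stationary, centered, square integrable L-weakly dependent sequence with $\sigma^2>0$ (Theorem~\ref{teo:main}). The coefficients only need to be summable, which is part of the definition of the class. To the best of our knowledge, this is new even for associated variables. We then give conditions allowing $b_n=\sigma\sqrt n$, which reduce to Feller's in the independent case (Theorem~\ref{teo:classical}), and we show that the condition on the coefficients is optimal (Theorem~\ref{teo:sharp}).

Several ingredients come from earlier work. Normalization by the first absolute moment appears in the central limit theorems of Dehling, Denker and Philipp~\cite{DDP86}. Stein's method was applied to quasi-associated variables in \cite{BulSuq01}. The device of discarding a sparse set of scales, at which the truncated variance moves too fast, is taken from the independent case \cite{Fel46,Ein89,DE16}. The main new step is Lemma~\ref{lem:key}. Each coefficient $\gamma_l$ enters the error of Stein's method on about $\log\log l$ intervals of a geometric grid of times, so adding up these errors would require $\sum_l\gamma_l\log\log l<\infty$. We instead use stationarity to write their sum as a single covariance. After a cutoff, the test functions belonging to different scales have almost disjoint supports, and the extra factor disappears.

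Section~2 sets up the assumptions and the blocks. Section~3 contains the maximal inequalities, the truncation and the normal approximation. The integral tests are proved in Section~4.

\section{Definitions and framework}

Write $S_n=X_1+\cdots+X_n$ and $M_n=\max_{j\le n}|S_j|$. The Lipschitz norm $\norm f$ of a function of several variables is always taken with respect to the distance $\sum_i|x_i-y_i|$, as in the computations of \cite{AO17}.

\begin{definition}
The square integrable variables $X_n$, $n\ge1$, are L-weakly dependent with coefficients $\gamma_l\ge0$, $l\ge 1$, if $\sum_l\gamma_l<\infty$ and
$$
\Abs{\Cov\left(f_1(X_i,i\in I),f_2(X_j,j\in J)\right)}\le\norm{f_1}\norm{f_2}\sum_{i\in I}\sum_{j\in J}\gamma_{|j-i|}
$$
whenever $I,J$ are disjoint finite sets and $f_1,f_2$ are real Lipschitz functions.
\end{definition}

The generalized Cox--Grimmett coefficients are $v(n)=\sum_{l\ge n}\gamma_l$. For a stationary centered sequence, the series $\sigma^2=\E X_1^2+2\sum_{l\ge1}\E X_1X_{1+l}$ converges absolutely, and
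\begin{equation}\label{eq:var}
n\sigma^2-\E S_n^2=2\sum_{l\ge1}\min(l,n)\,\E X_1X_{1+l},\qquad \Abs{\E X_1X_{1+l}}\le\gamma_l .
\end{equation}
Our standing assumption is the following.
\begin{itemize}
\item[(H)] The sequence $X_n$, $n\ge1$, is strictly stationary, centered, square integrable and L-weakly dependent, and $\sigma^2>0$.
\end{itemize}

\begin{example}\label{ex:assoc}
By an inequality of Bulinski and Shabanovich~\cite{BSh98}, a stationary square integrable sequence that is positively or negatively associated satisfies the covariance bound above with $\gamma_l=|\Cov(X_1,X_{1+l})|$. Suppose it is also strictly stationary, centered and nondegenerate. Under positive association, (H) then amounts to Newman's~\cite{New80} condition $\sum_l\Cov(X_1,X_{1+l})<\infty$. Under negative association the summability follows from $\E S_n^2\ge0$, so (H) amounts to $\sigma^2>0$.
\end{example}

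In all the lemmas we assume (H), extend the sequence to a stationary one indexed by $\mathbb Z$, and rescale so that $\sigma=1$. The letters $c,C$ denote positive constants, which may depend on the law of the sequence and on its coefficients. We write $Z$ for a standard normal variable.

The times between $g!$ and $(g+1)!$ form \emph{generation} $g$. All estimates are meant for $g$ large enough, and sums over generations start at a large value. Put
$$
m=m_g=(g-10)!,\qquad w_g=\sqrt{g!},\qquad \lambda=\lambda_g=\sqrt{2\log g}.
$$
Then $\sqrt{2\log\log n}\sim\lambda_g$ uniformly over generation $g$, and $e^{-a^2\lambda^2/2}=g^{-a^2}$. The blocks of generation $g$ are $B_i=((i-1)m,im]$, $i\in\mathbb Z$, and we set
$$
Y_i=\sum_{j\in B_i}X_j,\qquad M^{(i)}=\max_{t\in B_i}\Big|\sum_{j\in B_i,\,j\le t}X_j\Big| .
$$
The dependence between blocks is measured by
$$
\varepsilon_g=\sum_{l\le(g+2)!}\min(l/m_g,1)\,\gamma_l .
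$$
Indeed, suppose that $f_1$ depends on the variables of one block, that $f_2$ depends on variables outside this block, and that all the indices involved lie in an interval of length $(g+2)!$. At most $2\min(l,m)$ pairs of indices are at distance $l$, so
\begin{equation}\label{eq:cov}
\Abs{\Cov(f_1,f_2)}\le2m\varepsilon_g\norm{f_1}\norm{f_2}.
\end{equation}
For fixed $l$, sum $\min(l/m_g,1)$ over those $g\ge g_0$ for which $(g+2)!\ge l$. The result is at most $2l/m_{g_0}$. It is also at most $14$, because $m_g\ge l$ after the first twelve terms. Hence
\begin{equation}\label{eq:eps}
\sum_{g\ge g_0}\varepsilon_g\le14\sum_{l\ge1}\min(l/m_{g_0},1)\,\gamma_l<\infty .
\end{equation}

\section{Inequalities for block sums}

\subsection{Maxima and truncation}
The first inequality rests on a pathwise form of Doob's inequality. Arguments of this kind can be found in Dedecker and Rio~\cite{DR00} and Acciaio et al.~\cite{ABPST13}.

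\begin{lemma}\label{lem:max}
Let $A_1,\ldots,A_N$ be disjoint finite sets, and let $\eta_i$ be a centered function of $(X_l,l\in A_i)$ with Lipschitz norm at most $1$. Put $\Sigma_j=\eta_1+\cdots+\eta_j$ and $\Gamma=\sum_{i<j}\sum_{l\in A_i,\,l'\in A_j}\gamma_{|l-l'|}$. Then, for $a\ge0$,
$$
\E\Big(\max_{j\le N}|\Sigma_j|-a\Big)_+^2\le4\E(|\Sigma_N|-a)_+^2+8\Gamma .
$$
In particular, $\E\max_j\Sigma_j^2\le4\sum_i\E\eta_i^2+16\Gamma$ and $\E M_n^2\le Cn$.
\end{lemma}
\begin{proof}
Let $D_j=(\max_{0\le i\le j}\Sigma_i-a)_+$ and $U_j=2D_j(\Sigma_j-a)-D_j^2$, so that $U_0=0$. We have $U_j\ge U_{j-1}+2D_{j-1}\eta_j$. This is an equality if $D_j=D_{j-1}$. Otherwise $D_j=\Sigma_j-a$, and it reads $D_j^2\ge2D_{j-1}D_j-D_{j-1}^2$. As $D_{j-1}$ is a $1$-Lipschitz function of the variables indexed by $A_1\cup\cdots\cup A_{j-1}$, it follows that $\E U_N\ge-2\Gamma$. Thus
$$
\E D_N^2\le2\E D_N(\Sigma_N-a)_++2\Gamma\le\tfrac12\E D_N^2+2\E(\Sigma_N-a)_+^2+2\Gamma .
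$$
Rearrange, and add the same bound for the variables $-\eta_i$. For the last assertions take $a=0$ and use $\E\Sigma_N^2\le\sum_i\E\eta_i^2+2\Gamma$.
\end{proof}

Next we show that large values of the blocks make a summable contribution to the variance. For $u>0$ let
$$
\psi_u(x)=x^2-2u^2\big(1-e^{-x^2/(2u^2)}\big)=x^2-2u^2\big(1-\E\cos(Zx/u)\big).
$$
We have $\psi_u(0)=\psi_u'(0)=0$ and $0\le\psi_u''(x)=2\E Z^2(1-\cos(Zx/u))\le4|x|/u$. So $\psi_u$ increases on $[0,\infty)$ and, for $x,y\ge0$,
\begin{equation}\label{eq:psi}
\psi_u(x)\le\min(x^2,x^3/u),\qquad \psi_u(x+y)\le\psi_u(x)+\psi_u(y)+4xy(x+y)/u .
\end{equation}
Moreover, $\psi_u(x)$ decreases to $0$ as $u$ increases to infinity. Define
$$
P_g(u)=\frac{\E\psi_u(M_{m_g})}{m_g},\qquad p_g=P_g(w_{g-6}),
$$
$$
\tau_g=\frac1{m_g}\E\left(\min(M_{m_g},w_{g+3})^2;\,M_{m_g}>w_{g-5}\right).
$$

\begin{lemma}\label{lem:tau}
For $g_0<g$,
\begin{equation}\label{eq:rec}
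p_g\le P_{g_0}(w_{g-6})+C\sum_{j=g_0}^{g-1}(\varepsilon_j+j^{-3/2}).
\end{equation}
Consequently, $p_g\to0$ and $\sum_g\tau_g<\infty$.
\end{lemma}
\begin{proof}
Consider generation $j$, so that $m=m_j$ and $m_{j+1}=(j-9)m$. For $1\le i<j-9$ let $A=M_{im}$ and $B=M^{(i+1)}$. These are $1$-Lipschitz functions of disjoint sets of variables, and $M_{(i+1)m}\le A+B$. Let $B'$ be a copy of $B$ independent of $A$. As in Newman's inequality for characteristic functions \cite{New80,AO17}, expand the square and the cosine in $\psi_u(A+B)$ and apply (\ref{eq:cov}) to the three covariances that appear. This gives
$$
\Abs{\E\psi_u(A+B)-\E\psi_u(A+B')}\le(2+4\E Z^2)\,2m\varepsilon_j=12m\varepsilon_j .
$$
By (\ref{eq:psi}) and Lemma~\ref{lem:max}, $\E\psi_u(A+B')\le\E\psi_u(A)+\E\psi_u(B)+Cjm^{3/2}/u$. Summing over $i$ and dividing by $m_{j+1}$, we get
$$
P_{j+1}(u)\le P_j(u)+12\varepsilon_j+Cj\,w_{j-10}/u .
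$$
For $j<g$ and $u=w_{g-6}\ge w_{j-5}$, the last term is at most $Cj^{-3/2}$. This proves (\ref{eq:rec}). Let $g\to\infty$, using dominated convergence, and then $g_0\to\infty$, using (\ref{eq:eps}), to obtain $p_g\to0$.

For $x\ge 0$ we have $x^2-\psi_u(x)\ge\frac34\min(x,u)^2$ and $x^2-\psi_u(x)\le2u^2$. Hence the nonnegative function $\psi_{w_{g-6}}(x)-\psi_{w_{g+3}}(x)$ is at least $\frac12\min(x,w_{g+3})^2$ when $x>w_{g-5}$. Applying (\ref{eq:rec}) to the generations $g$ and $g+9$,
$$
\tfrac12\tau_g\le p_g-P_g(w_{g+3})\le p_g-p_{g+9}+C\sum_{j=g}^{g+8}(\varepsilon_j+j^{-3/2}).
$$
The right-hand side has bounded partial sums.
\end{proof}

From now on, errors are expressed through
$$
\delta_g=\varepsilon_g+\tau_g+g^{-3/2},\qquad \sum_g\delta_g<\infty .
$$
Let $T_u(x)=\max(\min(x,u),-u)$.

\begin{lemma}\label{lem:trunc}
There is a level $u=u_g\in[w_{g-5},w_{g-4}]$ such that
$$
u\,\E(|Y_1|-u)_+\le Cm\delta_g/\lambda^2 .
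$$
If $s=s_g\ge0$ is defined by $s^2=\Var(T_u(Y_1))/m$, then
\begin{equation}\label{eq:s}
|s_g^2-1|\le4p_g+2\sum_{l\ge1}\min(l/m_g,1)\,\gamma_l\longrightarrow0 .
\end{equation}
\end{lemma}
\begin{proof}
At least $c\lambda^2$ numbers of the form $u=2^jw_{g-5}$, $j\ge0$, lie in the given interval. The sum of $u(|Y_1|-u)_+$ over them is at most $2|Y_1|\min(|Y_1|,w_{g-4})$, and it vanishes unless $|Y_1|>w_{g-5}$. Separating the cases $|Y_1|\le w_{g+3}$ and $|Y_1|>w_{g+3}$, we bound its expectation by $2m\tau_g+2(w_{g-4}/w_{g+3})\E Y_1^2\le Cm\delta_g$. So one of these numbers has the required property. Since $\E Y_1=0$, and $\psi_{w_{g-6}}(x)\ge x^2/2$ for $x\ge w_{g-5}$,
$$
0\le\E Y_1^2-\Var(T_u(Y_1))\le2\E(Y_1^2;|Y_1|>u)\le4mp_g .
$$
Together with (\ref{eq:var}), this gives (\ref{eq:s}).
\end{proof}

\subsection{Normal approximation}
Fix $u$ and $s$ as in Lemma~\ref{lem:trunc}, and put $\bar Y_i=T_u(Y_i)-\E T_u(Y_i)$. We call $n$ \emph{admissible} if $n=Nm$ for an integer $N$ and $g!/\sqrt g\le n\le(g+1)!$. For such $n$ define
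$$
\xi_i=\frac{\bar Y_i}{s\sqrt n},\qquad\zeta_i=\frac{Y_i-\bar Y_i}{s\sqrt n},\qquad W=\sum_{i=1}^N\xi_i,\qquad J=\sum_{i=1}^N\zeta_i .
$$
Then $S_n=s\sqrt n\,(W+J)$, $\sum_{i\le N}\E\xi_i^2=1$ and $|\xi_i|\le Cg^{-7/4}$. The surrounding variables are collected in the vector
$$
V=\Big(X_j/\sqrt n:\ -(g+1)!<j\le0\ \mbox{ or }\ n<j\le n+(g+1)!\Big),
$$
and we write $R=(J,V)$. We shall show that $W$ is close to a normal variable independent of $R$.

Let $W^i=W-\xi_i$ and $R^i=(J-\zeta_i,V)$. The pair $(W^i,R^i)$ is a $C/\sqrt n$-Lipschitz function of variables outside $B_i$. For a Lipschitz function $f(x,r)$ put
$$
\Delta(f)=\sum_{i=1}^N\E\,\xi_if(W^i,R^i).
$$
By (\ref{eq:cov}),
\begin{equation}\label{eq:Delta}
|\Delta(f)|\le C\varepsilon_g\norm f .
\end{equation}

\begin{lemma}\label{lem:stein}
Let $n$ be admissible. If $f$ and $\partial_xf$ are Lipschitz, then
$$
\Abs{\E\big(Wf(W,R)-\partial_xf(W,R)\big)-\Delta(f)}\le C\norm f\,\frac{\delta_g}{\lambda^2}+C\norm{\partial_xf}\,g^{-7/4}.
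$$
\end{lemma}
\begin{proof}
We have
$$
\Abs{f(W,R)-f(W^i,R^i)-\xi_i\partial_xf(W^i,R^i)}\le\norm f|\zeta_i|+\norm{\partial_xf}\,\xi_i^2 .
$$
By Lemma~\ref{lem:trunc}, $\sum_i\E|\xi_i\zeta_i|\le4Nu\,\E(|Y_1|-u)_+/(s^2n)\le C\delta_g/\lambda^2$. Also $\sum_i\E|\xi_i|^3\le Cg^{-7/4}$. Thus, up to the stated error, $\E Wf(W,R)-\Delta(f)$ equals $\sum_i\E\,\xi_i^2\partial_xf(W^i,R^i)$.

As a function of the variables in $B_i$, $\xi_i^2$ has Lipschitz norm at most $Cg^{-7/4}/\sqrt n$. So (\ref{eq:cov}) gives
$$
\sum_i\Abs{\Cov\big(\xi_i^2,\partial_xf(W^i,R^i)\big)}\le C\varepsilon_g\norm{\partial_xf}\,g^{-7/4}.
$$
Finally, $\E\partial_xf(W^i,R^i)$ differs from $\E\partial_xf(W,R)$ by at most $\norm{\partial_xf}\E(|\xi_i|+|\zeta_i|)$, and $\E(|\xi_i|+|\zeta_i|)\le C\sqrt{m/n}\le Cg^{-4}$. Since $\sum_i\E\xi_i^2=1$, the lemma follows.
\end{proof}

For a Lipschitz function $h(x,r)$ let $\bar h(r)=\E h(Z,r)$ and
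$$
f_h(x,r)=e^{x^2/2}\int_x^\infty\big(h(y,r)-\bar h(r)\big)e^{-y^2/2}\,dy .
$$
This function solves Stein's equation $xf_h-\partial_xf_h=h-\bar h$. When $h$ depends only on $x$, the following bounds are classical (Chen, Goldstein and Shao~\cite[Lemma~2.4]{CGS11}): $\supn{f_h}$ and $\supn{f_h'}$ are at most $2\supn{h-\bar h}$, while $\supn{f_h'}$ and $\supn{f_h''}$ are at most $2\supn{h'}$. Applying them to $h(\cdot,r)-h(\cdot,r')$ and to $h(\cdot,r)$, respectively, we get
\begin{equation}\label{eq:fh}
\norm{f_h}+\norm{\partial_xf_h}\le C\norm h .
\end{equation}
We also use the function
$$
\rho(x)=e^{x^2/2}\int_{-\infty}^xe^{-y^2/2}\,dy=\int_0^\infty e^{xt-t^2/2}\,dt .
$$
It is positive and increasing, as are all its derivatives, and $\rho'=1+x\rho$. For $x>0$ we have $\rho(-x)\le1/x$ and $e^{x^2/2}\le\rho(x)\le3e^{x^2/2}$.

\begin{lemma}\label{lem:normal}
Let $n$ be admissible and $h$ be Lipschitz. Then
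\begin{equation}\label{eq:A}
\Abs{\E h(W,R)-\E\bar h(R)}\le C\delta_g\norm h .
\end{equation}
If, in addition, $0\le h\le1$ and $h(x,r)=0$ for $x\le\lambda/2$, then
\begin{equation}\label{eq:ftail}
\supn{f_h}\le4/\lambda,\qquad\norm{f_h}\le C\big(\norm h/\lambda+\lambda^{-2}\big),
\end{equation}
\begin{equation}\label{eq:B}
\Abs{\E h(W,R)-\E\bar h(R)}\le C\delta_g\big(\norm h/\lambda+\lambda^{-2}\big).
\end{equation}
\end{lemma}
\begin{proof}
The bound (\ref{eq:A}) follows from Stein's equation, Lemma~\ref{lem:stein}, (\ref{eq:Delta}) and (\ref{eq:fh}). As $g^{-7/4}\le\delta_g/\lambda$, the bound (\ref{eq:B}) follows in the same way once (\ref{eq:ftail}) is known.

Let $a=\lambda/2$, let $h_0$ be a bounded Lipschitz function of one variable vanishing on $(-\infty,a]$, and let $f=f_{h_0}$. On $(-\infty,a]$ we have $f=\bar h_0\rho$, so the suprema of $|f|$ and $|f'|$ may be computed over $[a,\infty)$. There the definition of $f$ gives $|f|\le2\supn{h_0}/a$. Differentiating Stein's equation, we find
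$$
f'(x)=e^{x^2/2}\int_x^\infty(h_0'(y)-f(y))e^{-y^2/2}\,dy,
$$
so $|f'|\le(\supn{h_0'}+\supn f)/a$ on $[a,\infty)$. Apply both bounds to $h(\cdot,r)$, and the first one to $h(\cdot,r)-h(\cdot,r')$, to obtain (\ref{eq:ftail}).
\end{proof}

Let $W^*$ be the largest of the numbers $|\xi_1+\cdots+\xi_j|$ and $|\xi_j+\cdots+\xi_N|$, $1\le j\le N$. Let
$$
J^*=\max_{j\le N}|\zeta_1+\cdots+\zeta_j|+\frac{\max_{1\le i\le N}M^{(i)}}{s\sqrt n}.
$$

\begin{lemma}\label{lem:tail}
Fix $0<a<b$. For admissible $n$, with constants depending on $a$ and $b$,
\begin{align}
&\prob{W^*>b\lambda}\le C(g^{-a^2}+\delta_g)/\lambda^2,\label{eq:W}\\
&\E|J|\le C\sqrt{\delta_g},\qquad\prob{J^*>b\lambda}\le C\delta_g/\lambda^2,\label{eq:J}\\
&\prob{M_n>3\lambda s\sqrt n}\le C\delta_g/\lambda^2.\label{eq:M}
\end{align}
\end{lemma}
\begin{proof}
Let $z=a\lambda\ge1$. Define $f(x)=\rho(x)/\rho'(z)$ for $x\le z$, and $f(x)=f(z)+x-z$ for $x>z$. Then $\norm f=1$ and $\norm{f'}=\rho''(z)/\rho'(z)\le2z$. Moreover,
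$$
xf(x)-f'(x)=-\frac1{\rho'(z)}+(x+f(z))(x-z)_+\ge(x-z)_+^2-e^{-z^2/2}.
$$
Lemma~\ref{lem:stein} and (\ref{eq:Delta}), applied to $f(x)$ and to $-f(-x)$, give $\E(|W|-z)_+^2\le2g^{-a^2}+C\delta_g$. Now apply Lemma~\ref{lem:max} to the $\bar Y_i$, in either order, noting that $\Gamma\le2n\varepsilon_g$. We get $\E(W^*-z)_+^2\le C(g^{-a^2}+\delta_g)$, which implies (\ref{eq:W}).

Next let $w=w_{g+3}$, $Y_i'=T_w(Y_i)-T_u(Y_i)$ and $Y_i''=Y_i-T_w(Y_i)$, so that
$$
Y_i-\bar Y_i=(Y_i'-\E Y_i')+(Y_i''-\E Y_i'').
$$
The function $T_w-T_u$ is $1$-Lipschitz and $\E(Y_i')^2\le m\tau_g$. By Lemma~\ref{lem:max},
\begin{equation}\label{eq:mid}
\E\max_{j\le N}\Big(\sum_{i=1}^j(Y_i'-\E Y_i')\Big)^2\le Cn\delta_g .
\end{equation}
Also $N\E|Y_1''|\le Cn/w\le C\sqrt n/g$. Since $1/g\le\sqrt{\delta_g}$, the bound on $\E|J|$ follows. The number $t=b\lambda s\sqrt n/3$ lies between $w_{g-5}$ and $w$, so
$$
\prob{\max_{1\le i\le N}M^{(i)}>t}\le Nm\tau_g/t^2\le C\delta_g/\lambda^2 .
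$$
Outside this event all the $Y_i''$ vanish. As $N\E|Y_1''|\le t$, Markov's inequality and (\ref{eq:mid}) complete the proof of (\ref{eq:J}).

Finally, $M_n\le s\sqrt n\,(W^*+J^*)$. So (\ref{eq:M}) follows from (\ref{eq:W}) with $a=2$, $b=5/2$, and from (\ref{eq:J}) with $b=1/2$.
\end{proof}

\section{Strong laws and exact convergence rates}

\subsection{Crossings along a geometric grid}
Choose increasing integers $n_k$, among which are all large factorials, such that
$$
1+10^{-9}\le n_{k+1}/n_k\le1+3\cdot10^{-9}
$$
and $N_k=n_k/m_g$ is an integer for each $k$ in $K_g=\{k:g!\le n_k<(g+1)!\}$. It suffices to round a geometric progression from $g!$ to $(g+1)!$ whose ratio tends to $1+2\cdot10^{-9}$. The set $K_g$ has at most $C\lambda_g^2$ elements. Hence a sequence that is $O(\delta_g/\lambda_g^2)$ for $k\in K_g$ is summable in $k$.

In this subsection $k\in K_g$, and $a_k$ are given numbers with $a_k/\lambda_g\to1$ as $k\to\infty$. We write $W_k,J_k,V_k,R_k,\Delta_k$ for the objects of Section~3 with $n=n_k$, and we put $q(a)=ae^{-a^2/2}$. The aim is to decide whether infinitely many of the events
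$$
E_k=\left\{S_t>a_ks_g\sqrt t\ \mbox{ for some integer }t\in[n_k,n_{k+1}]\right\}
$$
occur. We have $E_k=\{U_k>0\}$, where
$$
U_k=W_k+J_k+D_k,\qquad D_k=\max_{n_k\le t\le n_{k+1}}\frac{S_t-S_{n_k}-a_ks\sqrt t}{s\sqrt{n_k}} .
$$
To separate the scales, we keep track of the sums adjacent to $(0,n_k]$ through
$$
Q_k=\max_{1\le j\le(g+1)!/m}\frac{\max\big(|\bar Y_{1-j}+\cdots+\bar Y_0|,\ |\bar Y_{N_k+1}+\cdots+\bar Y_{N_k+j}|\big)}{s\sqrt{\max(jm,n_k)}} .
$$
Both $D_k$ and $Q_k$ are $C$-Lipschitz functions of $V_k$. If $Q_k>\lambda/6$, then a translate of $W^*$ exceeds $\lambda/(6\sqrt2)>\lambda/9$, on one of the two sides, for one of the $O(\lambda^2)$ admissible lengths $\min(2^in_k,(g+1)!)$, $i\ge1$. So (\ref{eq:W}) with $a=1/10$ gives
\begin{equation}\label{eq:Q}
\prob{Q_k>\lambda/6}\le C(g^{-0.01}+\delta_g).
\end{equation}

We use $\theta(x)=\min(x_+,1)$ and two continuous cutoff functions, which are linear on the intervals where they are not specified:
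\begin{itemize}
\item $\alpha=1$ on $[0.999\lambda,1.5\lambda]$ and $\alpha=0$ outside $(0.998\lambda,2\lambda)$;
\item $\chi=1$ on $(-\infty,\lambda/5]$ and $\chi=0$ on $[\lambda/4,\infty)$.
\end{itemize}
Note that $\E\alpha(Z)\le g^{-0.996}$. Our substitute for the indicator of $E_k$ is
$$
H_k=\theta(\lambda U_k)\,\alpha(W_k)\,\chi(Q_k)=h_k(W_k,R_k).
$$
The function $h_k$ defined by this formula satisfies $0\le h_k\le1$ and $\norm{h_k}\le C\lambda$.

The role of $Q_k$ is explained by a deterministic fact. Let $y=(y_i)$ be a real sequence and let $I$ be an interval of $N_k$ consecutive integers, for some $k\in K_g$. Define $W_I(y)$ and $Q_I(y)$ in the same way as $W_k$ and $Q_k$, with $y$ in place of $(\bar Y_i)$ and $I$ in place of $\{1,\ldots,N_k\}$. Say that $I$ is \emph{active} for $y$ if
$$
0.7\lambda\le W_I(y)\le3\lambda\qquad\mbox{and}\qquad Q_I(y)\le\lambda/4 .
$$

\begin{lemma}\label{lem:overlap}
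For every $y$, the sum of $1/|I|$ over the active intervals containing $0$ is at most $C$. Moreover, $\sum_{k\in K_g}H_k\le C$.
\end{lemma}
\begin{proof}
Let $I\subset I'$ be active intervals. The set $I'\setminus I$ consists of at most two intervals adjacent to $I$, so
$$
0.7\lambda\le W_{I'}(y)\le3\lambda\sqrt{|I|/|I'|}+2\cdot\lambda/4 .
$$
This forces $|I'|<400|I|$. If $H_k>0$, then $\{1,\ldots,N_k\}$ is active for $(\bar Y_i)$. Since the $N_k$ grow geometrically, the second assertion follows.

For the first, let $I_0$ be a shortest active interval containing $0$, if there is one. Exactly $N_k$ intervals of length $N_k$ contain $0$, so each length contributes at most $1$ to the sum. Only boundedly many $N_k$ lie in $[|I_0|,400|I_0|)$. If $N_k\ge400|I_0|$, an active interval of length $N_k$ that contains $0$ cannot contain $I_0$, so it has an endpoint in $I_0$. This length therefore contributes at most $2|I_0|/N_k$, and these numbers have a bounded sum.
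\end{proof}

For a single $k$, (\ref{eq:B}) gives $|\E H_k-\E\bar h_k(R_k)|\le C\delta_g$. The next lemma shows that the same bound holds for a whole generation.

\begin{lemma}\label{lem:key}
We have $\displaystyle\sum_{k\in K_g}\Abs{\E H_k-\E\bar h_k(R_k)}\le C\delta_g$.
\end{lemma}
\begin{proof}
Let $f_k=f_{h_k}$. By (\ref{eq:fh}) and (\ref{eq:ftail}), $\supn{f_k}+\norm{f_k}\le C$ and $\norm{\partial_xf_k}\le C\lambda$. Lemma~\ref{lem:stein} then gives
$$
\E H_k-\E\bar h_k(R_k)=\Delta_k(f_k)+O(\delta_g/\lambda^2).
$$

We first localize $f_k$. Let $\omega(x)$ equal $1$ on $[0.8\lambda,2\lambda]$, vanish outside $(0.7\lambda,3\lambda)$, and be linear in between. Put $F_k=\omega f_k$, so that $\norm{F_k}\le C$. Since $h_k$ vanishes unless $0.998\lambda<x<2\lambda$, we have $f_k(x,r)=\bar h_k(r)\rho(x)$ for $x\le0.8\lambda$, and $f_k(x,r)=-\bar h_k(r)\rho(-x)$ for $x\ge2\lambda$. Hence $f_k-F_k=\bar h_k(r)\ell(x)$, where
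$$
\supn\ell+\norm\ell\le C\lambda g^{0.64},\qquad\supn{\bar h_k}+\norm{\bar h_k}\le C\lambda\,\E\alpha(Z)\le C\lambda g^{-0.996}.
$$
It follows that $\norm{f_k-F_k}\le C/\lambda^2$. In view of (\ref{eq:Delta}), it remains to prove that
\begin{equation}\label{eq:goal}
\sum_{k\in K_g}|\Delta_k(F_k)|\le C\varepsilon_g .
\end{equation}

Let $\iota_k$ be the sign of $\Delta_k(F_k)$. The left-hand side of (\ref{eq:goal}) is
$$
\sum_{k\in K_g}\sum_{i=1}^{N_k}\E\left(\bar Y_i\,\frac{\iota_kF_k(W_k^i,R_k^i)}{s\sqrt{n_k}}\right).
$$
In the term $(k,i)$, shift time by $-im$. Block $i$ becomes block $0$, and $\{1,\ldots,N_k\}$ becomes $I=\{1-i,\ldots,N_k-i\}$. By stationarity the term equals $\E\bar Y_0\Psi_I$, where $\Psi_I$ is a function of the variables $X_j$ with $|j|\le2(g+1)!$ and $j\notin B_0$, and
$$
\norm{\Psi_I}\le\frac C{n_k}=\frac C{m|I|}.
$$
So the left-hand side of (\ref{eq:goal}) is $\Cov(\bar Y_0,\Psi)$ with $\Psi=\sum_I\Psi_I$. In this sum each interval that contains $0$ and has length $N_k$, $k\in K_g$, occurs once.

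Given values $\mathbf x=(x_j)$ of these variables, let $y_i(\mathbf x)$ be the corresponding value of $\bar Y_i$ for $i\ne0$, and put $y_0(\mathbf x)=0$. The function $F_k$ contains the factors $\omega$ and $\chi(Q_k)$. Thus $\Psi_I$ vanishes outside the closed set of those $\mathbf x$ for which $I$ is active for $y(\mathbf x)$. There are finitely many intervals $I$. Consequently, each $\mathbf x$ has a neighbourhood on which $\Psi_I=0$ for all the intervals $I$ that are not active for $y(\mathbf x)$. By Lemma~\ref{lem:overlap}, $\Psi$ is $C/m$-Lipschitz on this neighbourhood. Covering a segment by such neighbourhoods shows that $\norm\Psi\le C/m$. Now (\ref{eq:cov}) gives (\ref{eq:goal}).
\end{proof}

The functions $\bar h_k$ are at most $g^{-0.996}$, so rough estimates are enough to evaluate their expectations.

\begin{lemma}\label{lem:mean}
There are numbers $\nu_k\ge0$ with $\sum_k\nu_k<\infty$ such that
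$$
c\,q(a_k)-\nu_k\le\E H_k\le Cq(a_k)+\nu_k .
$$
\end{lemma}
\begin{proof}
We have $\bar h_k(R_k)=\chi(Q_k)G(J_k+D_k)$, where $G(z)=\E\,\theta(\lambda(Z+z))\alpha(Z)$. Both $\supn G$ and $\norm G$ are at most $A=\lambda g^{-0.996}$. By (\ref{eq:Q}) and (\ref{eq:J}),
\begin{equation}\label{eq:e1}
\Abs{\E\bar h_k(R_k)-\E G(D_k)}\le CA\big(g^{-0.01}+\sqrt{\delta_g}\big).
\end{equation}

Let $d=\lceil g^{1/4}\rceil$. Choose multiples $n_k=t_0<\cdots<t_d=n_{k+1}$ of $m$ such that each $l_j=t_j-t_{j-1}$ is within $m$ of $(n_{k+1}-n_k)/d$. All the $l_j$ are admissible. Let $D_k'$ be the maximum that defines $D_k$, restricted to $t_0,\ldots,t_d$. The boundary is increasing, so (\ref{eq:M}) shows that $0\le D_k-D_k'\le C\lambda g^{-1/8}$ outside an event of probability $Cd\delta_g$. Therefore
\begin{equation}\label{eq:e2}
\Abs{\E G(D_k)-\E G(D_k')}\le CA\big(\lambda g^{-1/8}+g^{1/4}\delta_g\big).
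\end{equation}

Write $G(D_k')=\Xi(z_1,\ldots,z_d)$, where $z_j=(S_{t_j}-S_{t_{j-1}})/(s\sqrt{l_j})$ and $\norm\Xi\le A$. Let $\Xi_j$ be obtained from $\Xi$ by integrating its last $d-j$ arguments against the standard Gaussian law. Shift time by $-t_{j-1}$ and take $n=l_j$ in Section~3. Then $z_j=W+J$, and $(z_1,\ldots,z_{j-1})$ is a $C$-Lipschitz function of $V$. Removing $J$ by (\ref{eq:J}), and then applying (\ref{eq:A}), we get
\begin{equation}\label{eq:e3}
\Abs{\E\,\Xi_j(z_1,\ldots,z_j)-\E\,\Xi_{j-1}(z_1,\ldots,z_{j-1})}\le CA\sqrt{\delta_g}.
\end{equation}

Let $\BM$ be a standard Brownian motion and
$$
\widetilde U_k=\max_{1\le t\le n_{k+1}/n_k}\big(\BM(t)-a_k\sqrt t\big).
$$
The constant $\Xi_0$ is the expectation of $G(\widetilde U_k-\BM(1))$ when the maximum is restricted to the points $t_j/n_k$. By the reflection principle, lifting this restriction changes the maximum by at most $C\lambda g^{-1/8}$, outside an event of probability $Cdg^{-9}$. By independence of increments,
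$$
\E G(\widetilde U_k-\BM(1))=\E\,\theta(\lambda\widetilde U_k)\alpha(\BM(1)).
$$
For large $k$ we have $a_k-0.999\lambda\ge\lambda/2000$. So, if $\widetilde U_k>0$ and $\alpha(\BM(1))<1$, then either $\BM(1)>1.5\lambda$, or $\BM(1+t)-\BM(1)>\lambda/2000$ for some $0\le t\le3\cdot10^{-9}$. This has probability at most $Cg^{-2}$. Combining these facts with (\ref{eq:e1})--(\ref{eq:e3}),
$$
\sum_{k\in K_g}\Abs{\E\bar h_k(R_k)-\E\,\theta(\lambda\widetilde U_k)}\le C\lambda^3\big(g^{-1.006}+g^{-0.746}\sqrt{\delta_g}\big).
$$
This is summable in $g$, by the Cauchy--Schwarz inequality. With Lemma~\ref{lem:key}, it follows that $\nu_k=|\E H_k-\E\,\theta(\lambda\widetilde U_k)|$ is summable.

Finally, Pickands' theorem \cite{Pic69} (see also \cite[Theorem~12.2.9]{LLR83}), applied to the stationary process $e^{-t/2}\BM(e^t)$, states that for fixed $T>1$
$$
\prob{\max_{1\le t\le T}\BM(t)/\sqrt t>a}\sim\frac{\log T}{2\sqrt{2\pi}}\,q(a),\qquad a\to\infty .
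$$
The variable $\theta(\lambda\widetilde U_k)$ vanishes unless $\BM(t)/\sqrt t>a_k$ for some $t\in[1,1+3\cdot10^{-9}]$. It equals $1$ if $\BM(t)/\sqrt t>a_k+1/\lambda$ for some $t\in[1,1+10^{-9}]$. Since $q(a_k+1/\lambda)\ge cq(a_k)$, the proof is complete.
\end{proof}

\begin{lemma}\label{lem:grid}
The probability that $E_k$ occurs infinitely often is $0$ if $\sum_kq(a_k)<\infty$, and is $1$ otherwise.
\end{lemma}
\begin{proof}
Suppose first that the series converges. We have
\begin{align*}
\prob{U_k\ge1/\lambda}\le{}&\E H_k+\prob{W_k>1.5\lambda}+\prob{U_k>0,\,W_k<0.999\lambda}\\
&+\prob{\alpha(W_k)=1,\,Q_k>\lambda/5}.
\end{align*}
The first term is summable by Lemma~\ref{lem:mean}. The second is $O(\delta_g/\lambda^2)$, by (\ref{eq:W}) with $a=1.4$. On the third event, either $J_k>\lambda/4000$ or
$$
\max_{n_k\le t\le n_{k+1}}(S_t-S_{n_k})>\frac{\lambda s\sqrt{n_k}}{4000}\ge3\lambda s\sqrt{n_{k+1}-n_k},
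$$
so its probability is $O(\delta_g/\lambda^2)$ by (\ref{eq:J}) and (\ref{eq:M}). The fourth term is at most $\E\,\alpha(W_k)\theta(30Q_k/\lambda-5)$. The integrand is a $C/\lambda$-Lipschitz function of $(W_k,R_k)$, so (\ref{eq:B}) and (\ref{eq:Q}) bound this term by
$$
g^{-0.996}\,\prob{Q_k>\lambda/6}+C\delta_g/\lambda^2\le C\big(g^{-1.006}+\delta_g/\lambda^2\big).
$$
Hence $\sum_k\prob{U_k\ge1/\lambda}<\infty$. We may apply this conclusion to the levels $a_k-1/\lambda$, for which the series also converges. Lowering the level in this way increases $U_k$ by at least $1/\lambda$. Thus $\sum_k\prob{E_k}<\infty$, and the Borel--Cantelli lemma applies.

Suppose now that the series diverges, and put $\Lambda_g=\sum_{k\in K_g}H_k$. By Lemmas~\ref{lem:overlap} and~\ref{lem:mean}, $0\le\Lambda_g\le C$ and $\sum_g\E\Lambda_g=\infty$. The variable $\Lambda_g$ is a function of the $X_j$ with $j\in A_g=(-2(g+1)!,2(g+1)!]$, and its Lipschitz norm is at most $\sum_{k\in K_g}C\lambda_g/\sqrt{n_k}\le C\lambda_g/w_g$.

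Let $g'\ge g+12$. Then $A_g$ is contained in the blocks $B_0\cup B_1$ of generation $g'$, and $\Lambda_{g'}$ depends on these two blocks only through their sums. Let $\Lambda'$ be obtained from $\Lambda_{g'}$ by replacing $X_j$ with $0$ for $j\in A_g$. Then
$$
\E|\Lambda_{g'}-\Lambda'|\le C\frac{\lambda_{g'}}{w_{g'}}\,\E|S_{2(g+1)!}|\le C\frac{\lambda_{g'}w_{g+1}}{w_{g'}},
$$
while L-weak dependence gives
$$
\Abs{\Cov(\Lambda_g,\Lambda')}\le C\frac{\lambda_g\lambda_{g'}}{w_gw_{g'}}\,(g+1)!\,v(1).
$$
So $|\Cov(\Lambda_g,\Lambda_{g'})|\le Cg\lambda_g\lambda_{g'}w_g/w_{g'}$. Since $w_g/w_{g+12}\le g^{-6}$, these bounds have a finite sum over all pairs with $g'\ge g+12$. For $|g-g'|<12$ we use $\Cov(\Lambda_g,\Lambda_{g'})\le C\E\Lambda_g$. Altogether,
$$
\Var\Big(\sum_{g\le j}\Lambda_g\Big)\le C+C\sum_{g\le j}\E\Lambda_g .
$$
By Chebyshev's inequality, $\sum_{g\le j}\Lambda_g$ exceeds half its mean with probability tending to $1$. Hence $\sum_kH_k=\infty$ almost surely. Since $H_k\le1$, and $H_k>0$ only on $E_k$, infinitely many $E_k$ occur.
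\end{proof}

\subsection{General boundaries}

\begin{lemma}\label{lem:general}
Suppose that the numbers $b_n$ satisfy, for some $C_0$ and all large $g$,
\begin{equation}\label{eq:b}
\Abs{\frac{b_n}{s_g\sqrt n}-1}\le\kappa_g:=C_0\big(\sqrt{\delta_g}+\lambda_g^{-2}\big),\qquad g!\le n\le(g+1)!.
\end{equation}
Then (\ref{eq:test}) holds for every positive nondecreasing $\phi$.
\end{lemma}
\begin{proof}
Assume first that $\phi(n)\sim\sqrt{2\log\log n}$. As $q$ decreases on $[1,\infty)$, the sum $\I(\phi)$ is finite if and only if $\sum_kq(\phi(n_k))$ is. For $k\in K_g$ put
$$
a_k^-=(1-\kappa_g)\phi(n_k),\qquad a_k^+=(1+\kappa_g)\phi(n_{k+1}).
$$
Then $a_k^\pm/\lambda_g\to1$, and $a_k^-s_g\sqrt t\le b_t\phi(t)\le a_k^+s_g\sqrt t$ for $n_k\le t\le n_{k+1}$.

If $\delta_g\le g^{-1/2}$, then $\kappa_g\le C\lambda_g^{-2}$, so the ratios $q(a_k^-)/q(\phi(n_k))$ and $q(a_k^+)/q(\phi(n_{k+1}))$ lie between two positive constants. If $\delta_g>g^{-1/2}$, the sum over $K_g$ of each of these four values of $q$ is at most $g^{-1+o(1)}\le\delta_g$. So the generations of the second kind make a finite contribution to each series. Therefore each of the series $\sum_kq(a_k^\pm)$ converges if and only if $\I(\phi)<\infty$. Lemma~\ref{lem:grid} now gives (\ref{eq:test}).

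The general case follows by the usual reduction. For large $n$ let
$$
\phi_1(n)=\sqrt{2\log\log n},\qquad\phi_2(n)=\sqrt{2\log\log n+4\log\log\log n},
$$
and $\hat\phi=\max(\phi_1,\min(\phi,\phi_2))$. The case already treated covers $\hat\phi$ and $\phi_2$, and $\I(\phi_2)<\infty$.

If $\I(\phi)<\infty$, then $\phi\to\infty$, and monotonicity gives $q(\phi(n))\log n=O(1)$. Since $q(\phi_1(n))\log n\to\infty$, we have $\phi>\phi_1$ eventually. So eventually $\hat\phi=\min(\phi,\phi_2)\le\phi$. Then $\I(\hat\phi)<\infty$, and the probability in (\ref{eq:test}) is $0$.

If $\I(\phi)=\infty$, then $\I(\hat\phi)=\infty$. Otherwise the same argument would give $\hat\phi>\phi_1$ eventually, hence $\hat\phi\le\phi$ eventually, and $\I(\phi)<\infty$. So almost surely $\hat\phi(n)<S_n/b_n\le\phi_2(n)$ for infinitely many $n$. For these $n$ we have $\hat\phi(n)<\phi_2(n)$, which implies $\phi(n)\le\hat\phi(n)<S_n/b_n$.
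\end{proof}

We can now prove the main result.

\begin{theorem}\label{teo:main}
Let $X_n$, $n\ge1$, be strictly stationary, centered, square integrable and L-weakly dependent, with $\sigma^2>0$. Put $\beta_n=\sqrt{\pi/2}\,\E|S_n|$. Then $\beta_n\sim\sigma\sqrt n$ and, for every positive nondecreasing $\phi$,
$$
\prob{S_n>\beta_n\phi(n)\ \mbox{\rm i.o.}}=\prob{|S_n|>\beta_n\phi(n)\ \mbox{\rm i.o.}}=
\begin{cases}0&\mbox{if }\I(\phi)<\infty,\\ 1&\mbox{if }\I(\phi)=\infty.\end{cases}
$$
\end{theorem}
\begin{proof}
We may assume $\sigma=1$. For $g!\le n\le(g+1)!$, the number $n'=m\lfloor n/m\rfloor$ is admissible. By (\ref{eq:J}), and by (\ref{eq:A}) with $h(x,r)=|x|$,
$$
\E|S_{n'}|=s_g\sqrt{n'}\,\Big(\sqrt{2/\pi}+O\big(\sqrt{\delta_g}\big)\Big).
$$
Moreover, $\E|S_n-S_{n'}|\le C\sqrt m$ and $m/n\le\delta_g$. Hence $\beta_n$ satisfies (\ref{eq:b}), and $\beta_n\sim\sqrt n$ by (\ref{eq:s}). Lemma~\ref{lem:general} gives the statement for $S_n$. Applying that statement also to the sequence $-X_n$, which has the same $\beta_n$, gives the one for $|S_n|$.
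\end{proof}

\begin{corollary}
Under (H), almost surely,
$$
\limsup_{n\to\infty}\sqrt{\frac n{2\log\log n}}\,\frac{|S_n|}n=\sigma,\qquad
\limsup_{n\to\infty}\frac{S_n^2/\beta_n^2-2\log\log n}{\log\log\log n}=3 .
$$
\end{corollary}
\begin{proof}
If $\phi(n)^2=2\log\log n+b\log\log\log n$ for large $n$, with $b>0$, then $\I(\phi)<\infty$ exactly when $b>3$. This gives the second limit, which implies the first.
\end{proof}

\subsection{The classical normalization}
Let $\mu(t)=\E(X_1^2;|X_1|>t)$.

\begin{theorem}\label{teo:classical}
Assume (H) and the two conditions
\begin{align}
v(n)&=O(1/\log\log n),\label{eq:F1}\\
\mu(t)+\sum_{l\ge1}\min(\gamma_l,\mu(t))&=O(1/\log\log t).\label{eq:F2}
\end{align}
Then the conclusion of Theorem~\ref{teo:main} holds with $\sigma\sqrt n$ in place of $\beta_n$. If $\E|X_1|^{2+b}<\infty$ for some $b>0$, then (\ref{eq:F2}) follows from (\ref{eq:F1}).
\end{theorem}
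\begin{proof}
Take $\sigma=1$. By Lemma~\ref{lem:general} and symmetry, it is enough to show that $s_g^2-1=O(\lambda_g^{-2})$. Splitting the sum at $l=\sqrt n$, we see from (\ref{eq:F1}) that
$$
\sum_l\min(l/n,1)\,\gamma_l\le v(1)/\sqrt n+v(\lceil\sqrt n\rceil)=O(1/\log\log n).
$$
Let $g_0=\lfloor\sqrt g\rfloor$, $n=m_{g_0}$, $w=w_{g-6}$ and $t=w^{1/4}$. Both $\log\log n$ and $\log\log t$ are at least $c\lambda_g^2$. By (\ref{eq:s}), (\ref{eq:rec}) and (\ref{eq:eps}),
$$
|s_g^2-1|\le4P_{g_0}(w)+C\lambda_g^{-2}.
$$
We have $M_n\le nt+D$, where $D=\sum_{i\le n}(|X_i|-t)_+$. By (\ref{eq:psi}),
$$
\psi_w(M_n)\le\psi_w(2nt)+\psi_w(2D)\le8n^3/t+4D^2 .
$$
The summands of $D$ have mean at most $C/t$ and second moment at most $\mu(t)$. Their covariance at lag $l$ is at most $\min(\gamma_l,\mu(t))$. Therefore
$$
P_{g_0}(w)\le\frac{Cn^2}t+4\mu(t)+8\sum_l\min(\gamma_l,\mu(t)).
$$
Since $\log n\le\sqrt g\log g$ and $\log t\sim(g\log g)/8$, the first term is at most $1/g$. The others are $O(\lambda_g^{-2})$ by (\ref{eq:F2}).

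For the last assertion, note that $\mu(t)\le Ct^{-b}$ and that the left-hand side of (\ref{eq:F2}) is at most $j\mu(t)+v(j)$ for every $j\ge1$. Take $j=\lceil t^{b/2}\rceil$.
\end{proof}

\begin{remark}
For independent variables, (\ref{eq:F1}) holds trivially and (\ref{eq:F2}) is Feller's condition. Both conditions hold under the hypotheses of the strong laws in \cite{AO17}.
\end{remark}

We finish by showing that no weaker condition on the coefficients can replace (\ref{eq:F1}), even when all moments are finite.

\begin{theorem}\label{teo:sharp}
Let $\gamma_l\ge0$ be any summable sequence for which (\ref{eq:F1}) fails. There exist a Gaussian sequence satisfying (H) with these coefficients, and a positive nondecreasing $\phi$ with $\I(\phi)=\infty$, such that
$$
\prob{|S_n|>\sigma\sqrt n\,\phi(n)\ \mbox{\rm i.o.}}=0 .
$$
\end{theorem}
\begin{proof}
The function $1+2v(1)+2\sum_l\gamma_l\cos(lx)$ is positive. So there is a centered stationary Gaussian sequence with variance $1+2v(1)$ and covariance $\gamma_l$ at lag $l$. Gaussian variables with nonnegative covariances are associated (Pitt~\cite{Pit82}), so (H) holds by Example~\ref{ex:assoc}. By (\ref{eq:var}), $\beta_n^2=\E S_n^2\le n(\sigma^2-2v(n))$, whence
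$$
\sigma^2n/\beta_n^2\ge1+2v(n)/\sigma^2 .
$$
Put $t_0=1$ and choose integers $t_j\ge\max(t_{j-1}^2,16)$ with $v(t_j)\log\log t_j\ge j\sigma^2$. Let $z_j\ge1$ solve $q(z_j)=1/\log t_j$. The $z_j$ increase, and $z_j^2\ge2\log\log t_j$. Set $\phi(1)=\tilde\phi(1)=z_1$ and
$$
\phi(n)=z_j,\qquad\tilde\phi(n)=\sqrt{z_j^2+j},\qquad t_{j-1}<n\le t_j .
$$
Both functions are nondecreasing, and the preceding inequalities give $\sigma\sqrt n\,\phi(n)\ge\beta_n\tilde\phi(n)$. The sum of $1/n$ over $(t_{j-1},t_j]$ lies between $c\log t_j$ and $\log t_j$. So this interval contributes at least $c$ to $\I(\phi)$, and at most $\sqrt{1+j}\,e^{-j/2}$ to $\I(\tilde\phi)$. Thus $\I(\phi)=\infty$ and $\I(\tilde\phi)<\infty$, and it remains to apply Theorem~\ref{teo:main} to $\tilde\phi$.
\end{proof}

\end{document}
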